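\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Ind}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bW}{\boldsymbol W}
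\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\Fb}{\overline F}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\numberwithin{equation}{section}

\title{On the convergence rate of the closed-loop Volterra method\\ under light and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-loop Volterra method predicts a time series by a polynomial in its $m$ latest values. This paper determines, up to logarithmic factors and as a function of the degree $p$, the worst-case error on compact sets of the least squares polynomial fitted to $n$ non-overlapping lag vectors of a nonlinear autoregression. Extreme observations are neither trimmed nor downweighted. The innovations may be Gaussian, or so heavy-tailed that even their squares have infinite variance. The polynomial performs like a local smoother with bandwidth $h=R/p$, where $R$ is the level exceeded on average by $p^m$ out of $n$ innovations: for smoothness $s$, the squared error has order $\min(1,h)^{2s}+1/(nh^m)$. The method therefore attains the optimal rate $n^{-2s/(2s+m)}$, up to logarithms, for all these tails, and a degree selected from forecast errors does so adaptively. For Student innovations with $\nu$ degrees of freedom, the optimal degree exceeds the customary choice $n^{1/(2s+m)}$ by a power of $n$, and the customary choice gives no polynomial rate when $2s\geq\nu$. The proofs use no population Gram matrix. Feedback is handled by a variance inequality that applies to any linear smoother whose weights ignore the time order of the data.\\
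Keywords: Nonlinear autoregression; Volterra series; polynomial least squares; heavy tails; minimax rate.\\
\textbf{MSC Classification}: 62M10, 62G08, 62M20, 41A10.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many time series come from systems whose next output depends nonlinearly on earlier outputs. Volterra expansions describe such dependence by polynomials in delayed values. Their use in prediction goes back at least to \citet{MW}, and \citet{BC} showed that they approximate operators with fading memory. In the closed-loop form, with memory $m$ and degree $p$, the forecast is
\[
\widehat y_t=\sum_{\alpha_1+\cdots+\alpha_m\leq p}a_{\boldsymbol\alpha}\,
y_{t-1}^{\alpha_1}\cdots y_{t-m}^{\alpha_m},
\]
and the $D_{m,p}=\binom{m+p}{m}$ coefficients are estimated by least squares.

\citet{DMD} proved that a regularised version of this method is risk consistent under conditions on moments and mixing. Their analysis rests on the density of polynomials in $L^2$, which they obtain from a marginal Carleman condition, and they show by a lognormal example that density can fail. Their explicit degree sequences grow at most logarithmically. They close by asking for convergence rates and for guidance on the choice of the tuning parameters.

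The general theory of series estimators does not answer this question for unbounded series. Its standard rates require the empirical Gram matrix to be close to the population one \citep{Newey,CDL,BCCK,CC}, and under polynomial tails the population matrix does not exist. The distribution-free bound of \citet[Theorem~11.3]{GKKW} avoids that requirement, but contains the $L^2$ approximation error, which then need not tend to zero. Work on heavy-tailed errors, such as \citet{HW} and \citet{MMMG}, keeps the function class or the kernel bounded. In a closed loop, however, each large error reappears as a regressor and is raised to the power $p$. Optimal rates for nonlinear autoregression are known for estimators localised to a compact set \citep{Hoffmann,BCV}, but those results do not describe a polynomial fitted to the whole range of the data.

We determine the error of that polynomial on compact sets, for autoregressions of finite order. Let $R$ be the level that an innovation exceeds in absolute value with probability $p^m/n$. Informally, $R$ is the size of the $D_{m,p}$th largest observation. Theorem~\ref{thm:main} shows that the worst-case squared error over regression functions of smoothness $s$ is, up to powers of $\log n$ in both directions,
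\begin{equation}\label{eq:law}
\min(1,h)^{2s}+\frac1{nh^m},\qquad h=\frac Rp .
\end{equation}
The same formula holds for Gaussian, Weibull-type, lognormal-type and Student innovations. It has three consequences. The method attains the rate of \citet{Stone}, up to logarithms, even when polynomials are neither dense nor square integrable. Heavier tails call for a \emph{higher} degree. Finally, the variance on a compact set is smaller than the usual $D_{m,p}/n$ by the factor $R^m$. For $m\geq2$ we fit the polynomial to every $m$th lag vector; Remark~\ref{rem:overlap} explains why.

The mechanism is that the polynomial interpolates the most extreme observations and smooths the others. For one variable and deterministic nodes, a similar division is known from the saturated regions of discrete orthogonal polynomials \citep{Rakhmanov,BKMM} and from the analysis of conjugate gradients \citep{BK}. We prove what is needed directly, for random nodes in any dimension.

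Feedback causes a separate difficulty, since the regression weights depend on the innovations that they multiply. Theorem~\ref{thm:order} shows that this costs only a constant factor. Its proof combines the splitting technique of \citet{Nummelin} with a random permutation of the resulting segments. The same effect underlies privacy amplification by shuffling \citep{BBGN}. A different comparison of autoregression with regression, through asymptotic equivalence of experiments, is given by \citet{GN}. We are not aware of an earlier version of \eqref{eq:law} or of Theorem~\ref{thm:order}.

Section~\ref{sec:model} specifies the model and the estimator. Section~\ref{sec:results} states the results and treats selection of the degree, and Section~\ref{sec:discussion} discusses their scope. The longer proofs are in the appendices.

\subsection{Notation and conventions}
Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, $\Ind_A$ is an indicator, and $|A|$ is the volume or the cardinality of $A$. The space of real polynomials on $\Rbb^m$ of total degree at most $p$ is $\cH_{m,p}$. We fix a cube $K=[-L,L]^m$ and write $aK$ for its dilates.

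The letters $c,C$ denote positive constants that may change between occurrences. They, and the meaning of ``large $n$'', depend only on $m$, $L$ and the quantities $s,b,\varphi$ introduced below. In particular they do not depend on the degree, the regression function or the initial values. We write $a\asymp a'$ if $ca'\leq a\leq Ca'$.

\section{Estimating closed-loop Volterra series by least squares}\label{sec:model}

\subsection{Problem formulation}
Write $s=d+\eta$ with an integer $d\geq0$ and $0<\eta\leq1$. The class $\cC(s,b)$ consists of the functions on $\Rbb^m$ whose partial derivatives of orders $0,\ldots,d$ are bounded by $b$, and whose derivatives of order $d$ are $\eta$-H\"older with constant $b$.

\begin{assumption}[Autoregressive model]\label{ass:model}
For some $f\in\cC(s,b)$,
\[
Y_t=f(\bX_t)+E_t,\qquad \bX_t=(Y_{t-1},\ldots,Y_{t-m})^\top,\qquad t\geq1 .
\]
The innovations $E_t$ are independent with common density $\varphi$, and are independent of $\bX_1$, whose law is arbitrary.
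\end{assumption}

This includes the stationary solution. Put
\[
\Fb(y)=\Pbb(|E_1|>y),\qquad
\varphi_-(y)=\varphi(|y|+b),\qquad
\varphi_+(y)=\varphi(\max\{|y|-b,0\}).
\]

\begin{assumption}[Innovations]\label{ass:noise}
The density $\varphi$ is bounded, positive, even, and nonincreasing on $[0,\infty)$. For all sufficiently large $y$ it satisfies $\Fb(2y)\leq\Fb(y)/2$, and
\begin{equation}\label{eq:chi}
\int(1+y^2)\,\frac{\varphi_+(y)^2}{\varphi_-(y)}\,dy<\infty .
\end{equation}
\end{assumption}

Both assumptions are in force throughout, except in Theorem~\ref{thm:order}. Since $\varphi_-\leq\varphi\leq\varphi_+$, the variance $\sigma^2=\E E_1^2$ is finite. For all sufficiently large $y$ and all $a\geq1$,
\begin{equation}\label{eq:tail}
\Fb(ay)\leq 2\Fb(y)/a,\qquad y\varphi(y)\geq\Fb(y)/4 .
\end{equation}
The first inequality follows by iteration, and the second from $\Fb(y)-\Fb(2y)\leq2y\varphi(y)$.

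\begin{remark}[Examples]\label{rem:examples}
Assumption~\ref{ass:noise} holds, for every $b$ and at every scale, for densities proportional to $\exp(-|y|^a)$ with $0<a\leq2$, to $\exp\{-\frac12\log^2(1+|y|)\}$, and to $(1+y^2)^{-(\nu+1)/2}$ with $\nu>2$. In the first family $\varphi_+^2/\varphi_-=\exp\{-(1+o(1))|y|^a\}$, and in the other two $\varphi_+/\varphi_-$ is bounded. The models $N_1$, $C_a$, $J_a$ and ESTAR of \citet{DMD} satisfy Assumption~\ref{ass:model} for every $s$, with a suitable $b$.
\end{remark}

\subsection{The estimator and its risk}
The non-overlapping lag vectors, their responses and their errors are
\[
\bZ_i=\bX_{im+1},\qquad W_i=Y_{im+1},\qquad \varepsilon_i=W_i-f(\bZ_i),\qquad i\geq0 .
\]
A series $Y_1,\ldots,Y_T$ provides the pairs $(\bZ_i,W_i)$ for $1\leq i\leq n=\lfloor(T-1)/m\rfloor$. The sequence $(\bZ_i)$ is a Markov chain, and $W_i$ is the last coordinate of $\bZ_{i+1}$. Because $|f|\leq b$, the transition density $P$ of this chain satisfies
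\begin{equation}\label{eq:envelope}
\pi_-(\bz)\leq P(\bx,\bz)\leq\pi_+(\bz),\qquad
\pi_\pm(\bz)=\prod_{j=1}^m\varphi_\pm(z_j).
\end{equation}
We identify a function with its vector of values at $\bZ_1,\ldots,\bZ_n$. On $\Rbb^n$ we use the inner product $\langle\boldsymbol u,\boldsymbol v\rangle_n=n^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|_n$. The estimator is
\begin{equation}\label{eq:estimator}
\widehat f_{n,p}=\argmin_{v\in\cH_{m,p}}\|\bW-v\|_n^2 ,
\end{equation}
with ties resolved by the smallest Euclidean norm of the coefficients. Its local risk is
\begin{equation}\label{eq:risk}
\cR_{n,p}(f)=\E\min\Bigl\{1,\int_K(\widehat f_{n,p}-f)^2\Bigr\}.
\end{equation}
By \eqref{eq:envelope}, the integral is comparable to the excess prediction risk incurred while the lag vector lies in $K$. Some localisation is unavoidable: under Student innovations every polynomial of high degree has infinite global risk.

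\begin{remark}[Overlapping lag vectors]\label{rem:overlap}
For $m=1$, \eqref{eq:estimator} is the unpenalised form of the estimator of \citet{DMD}. For $m\geq2$ it uses one of the $m$ interleaved subsequences of lag vectors. The proof needs the unordered collection of lag vectors to conceal their time order, whereas overlapping vectors can be put back in order by matching coordinates. To use all lag vectors, one can average the $m$ interleaved fits. By convexity, the upper bound in Theorem~\ref{thm:main} also holds for this average.
\end{remark}

\begin{remark}[The penalty]\label{rem:penalty}
\citet{DMD} add $\lambda\|v\|_{\cH}^2$ to the criterion, where $\|\cdot\|_{\cH}$ is the norm of the kernel $\sum_{j\leq p}(\bx^\top\bz)^j$. Their fit has norm at most $\|\bW\|_n/\sqrt\lambda$, and its homogeneous part of degree $j$ is bounded by that norm times $\|\bx\|^j$. If $\lambda$ is at least a fixed negative power of $n$, then with probability tending to one the fit is within $1/n$ of a polynomial of degree $O(\log n)$ on $\{\|\bx\|\leq1/2\}$. Such a polynomial has too few sign changes to follow $\cos(\omega x_1)$ when $\omega$ is a large multiple of $\log n$. Its worst-case error over $\cC(s,b)$ thus decays only logarithmically. We therefore take $\lambda=0$.
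\end{remark}

\section{Theoretical results}\label{sec:results}
Call a degree $p\geq1$ \emph{admissible} if $p^m\leq n/\log^2n$. Define the radius $R=R_{n,p}$ and the bandwidth $h=h_{n,p}$ by
\begin{equation}\label{eq:bandwidth}
\Fb(R)=\frac{p^m}{n},\qquad h=\frac Rp .
\end{equation}
Uniformly over admissible degrees, $R\to\infty$ and $R\leq\sigma\sqrt n$. The analysis has three parts, which concern approximation, the local dimension of the model, and feedback.

The first result says that a polynomial has to approximate the target only up to a radius slightly larger than $R$. The observations beyond that radius can then be fitted at almost no cost.

\begin{proposition}[Approximation on the sample]\label{prop:approx}
Let $n$ be large and let $p\geq\log^3n$ be admissible. Put $R_+=R\log^{m+1}n$ and $J=\lfloor p/3\rfloor$. On an event $\cE_1$ of probability at least $1-n^{-2}$, the following holds for every $g:\Rbb^m\to[-1,1]$. If some $v_0\in\cH_{m,J}$ satisfies $|g-v_0|\leq\delta\leq1$ on $\{\|\bx\|\leq4R_+\}$, then some $v\in\cH_{m,p}$ satisfies
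\[
|g-v|\leq\delta+2^{-J}\quad\text{on }\{\|\bx\|\leq R_+\}\cup\{\bZ_1,\ldots,\bZ_n\}.
\]
\end{proposition}

Appendix~\ref{app:approx} contains the proof. Slightly inside the radius $R$, on the other hand, the observations are dense enough to constrain the polynomial. This limits how fast it can oscillate on $K$. Let $\cS=\sum_{i=1}^n\delta_{\bZ_i}$ denote the unordered sample.

\begin{proposition}[Local dimension]\label{prop:local}
Let $n$ be large and $p$ admissible. There is a deterministic integer $\kappa$, not depending on $f$, with
\begin{equation}\label{eq:kappa}
\max(1/h,\log^2n)\leq\kappa\leq C(1+1/h)\log^2n,
\end{equation}
and an event $\cE_2$, determined by $\cS$ and of probability at least $1-n^{-2}$, on which every $q\in\cH_{m,p}$ satisfies
\begin{equation}\label{eq:local}
\int_Kq^2\leq C\|q\|_n^2,\qquad \sup_Kq^2\leq C\kappa^m\|q\|_n^2 .
\end{equation}
\end{proposition}

This is proved in Appendix~\ref{app:local}. If the design were independent of the errors, \eqref{eq:local} would bound the variance on $K$ by $C\kappa^m/n$. In a closed loop the design contains the errors. The next theorem, which is not specific to polynomials, shows that the bound survives.

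\begin{theorem}[Weights that ignore the time order]\label{thm:order}
Let $\bZ_1,\ldots,\bZ_{n+1}$ be a Markov chain on $\Rbb^m$ with any initial law and transition kernel $\rho(\bx,\bz)\pi(d\bz)$, where $\pi$ is a probability measure and $\rho\geq c_0>0$. Let $e$ and $G$ be measurable functions with
\[
\int e(\bx,\bz)\rho(\bx,\bz)\,\pi(d\bz)=0,\qquad
|e(\bx,\bz)|\rho(\bx,\bz)\leq G(\bz),\qquad
\gamma^2=\int G^2\,d\pi<\infty .
\]
Put $\cS=\sum_{i=1}^n\delta_{\bZ_i}$. For every measurable $u$ with $\sum_{i=1}^nu(\bZ_i,\cS)^2\leq1$,
\[
\E\Bigl\{\sum_{i=1}^nu(\bZ_i,\cS)\,e(\bZ_i,\bZ_{i+1})\Bigr\}^2\leq\frac{36\gamma^2}{c_0^2}.
\]
\end{theorem}

The weights need not be predictable, continuous or stable under changes of the sample. The proof is in Appendix~\ref{app:order}. By \eqref{eq:chi} and \eqref{eq:envelope}, the theorem applies to the errors $\varepsilon_i$ with
\begin{equation}\label{eq:apply}
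c_0=\int\pi_-,\qquad \pi=\pi_-/c_0,\qquad e(\bx,\bz)=z_m-f(\bx),\qquad
G(\bz)=c_0(|z_m|+b)\frac{\pi_+(\bz)}{\pi_-(\bz)} .
\end{equation}
We can now state the main result.

\begin{theorem}[The risk at every degree]\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:noise}, there is a constant $C$ such that, for all large $n$ and all admissible $p$,
\[
(\log n)^{-C}\,\Psi_{n,p}\leq\sup_{f\in\cC(s,b)}\cR_{n,p}(f)\leq(\log n)^{C}\,\Psi_{n,p},
\qquad
\Psi_{n,p}=\min(1,h_{n,p})^{2s}+\frac1{nh_{n,p}^m}.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Since $\cR_{n,p}\leq1$, we may assume that $h\leq(\log n)^{-m-3}$. Then $p\geq\log^3n$. On $\cE_2$, the first inequality in \eqref{eq:local} shows that $\|\cdot\|_n$ is a norm on $\cH_{m,p}$. Let $\Pi$ be the orthogonal projection onto this space, so that $\widehat f_{n,p}=\Pi f+\Pi\beps$.

Jackson's theorem \citep[Section~5.3]{Timan}, after rescaling, states that a function in $\cC(s,b)$ is within $C(a/J)^s$ of an element of $\cH_{m,J}$ on $[-a,a]^m$, for every $a\geq1$. Take $a=4R_+$ and apply Proposition~\ref{prop:approx} to $f/b$. On $\cE_1$ we obtain $v\in\cH_{m,p}$ with
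\[
|f-v|\leq\Delta=C(h\log^{m+1}n)^s+b2^{-J}
\]
on $K$ and at every $\bZ_i$. Since $\|\Pi f-v\|_n\leq\|f-v\|_n\leq\Delta$, inequality \eqref{eq:local} gives $\int_K(\Pi f-f)^2\leq C\Delta^2$ on $\cE_1\cap\cE_2$.

For $\bx\in K$, let $u_{\bx}\in\cH_{m,p}$ be defined on $\cE_2$ by the identity $\sum_iu_{\bx}(\bZ_i)q(\bZ_i)=q(\bx)$ for all $q\in\cH_{m,p}$. This polynomial depends on the data only through $\cS$, and
\[
(\Pi\beps)(\bx)=\sum_{i=1}^nu_{\bx}(\bZ_i)\varepsilon_i,\qquad
\sum_{i=1}^nu_{\bx}(\bZ_i)^2=\sup_{q\neq0}\frac{q(\bx)^2}{n\|q\|_n^2}\leq\frac{C\kappa^m}{n}.
\]
The event $\cE_2$ is also determined by $\cS$. Theorem~\ref{thm:order} and \eqref{eq:apply} therefore give $\E\{\Ind_{\cE_2}(\Pi\beps)(\bx)^2\}\leq C\kappa^m/n$. Integrating over $K$, we obtain
\[
\cR_{n,p}(f)\leq C\Delta^2+C\kappa^m/n+2n^{-2}.
\]
The assertion follows from \eqref{eq:kappa}, because $2^{-J}\leq1/n\leq1/(nh^m)$.
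\end{proof}

The lower bound is proved in Appendix~\ref{app:lower}. Under polynomial tails the theorem takes the following form.

\begin{corollary}[Student innovations]\label{cor:student}
Let $\varphi$ be a Student density with $\nu>2$ degrees of freedom, and let $p=\lceil n^\beta\rceil$ with $0<\beta<1/m$. Put $\theta=\max\{(m+\nu)\beta-1,0\}/\nu$. Up to powers of $\log n$, the worst-case risk is
\[
n^{-\min\{2s\theta,\,1-m\theta\}} .
\]
It has no polynomial decay if $\beta\leq1/(m+\nu)$. The exponent takes its largest value, $2s/(2s+m)$, only at
\[
\beta^\star=\frac{2s+m+\nu}{(2s+m)(m+\nu)} .
\]
\end{corollary}

\begin{proof}
Here $\Fb(y)\asymp y^{-\nu}$ for $y\geq1$, so $h\asymp(n/p^{m+\nu})^{1/\nu}$. Substitute this in Theorem~\ref{thm:main}. The two exponents agree when $\theta=1/(2s+m)$.
\end{proof}

For example, take $m=1$, $s=2$ and $\nu=3$. The customary degree $n^{1/5}$ lies below the threshold $n^{1/4}$ and gives no polynomial rate. The degree $n^{2/5}$ gives the rate $n^{-4/5}$, although the ratio of coefficients to observations is then $n^{-3/5}$.

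\subsection{Selection of the degree}
The best degree depends on both the smoothness and the tails, but neither has to be known. Suppose that $2n+1$ pairs are observed, and let $\mathcal G_n$ be the set of powers of two that are admissible for $n$. The following procedure is a fixed-origin counterpart of the rolling-origin rule of \citet{DMD}.
\begin{enumerate}
\item \textbf{Fit.} For each $p\in\mathcal G_n$, compute $\widehat f_{n,p}$ from the first $n$ pairs. Let $\widetilde f_p$ be this function with its values truncated to $[-\log n,\log n]$.
\item \textbf{Score.} Compute $S_p=n^{-1}\sum_{i=n+2}^{2n+1}\Ind_K(\bZ_i)\{W_i-\widetilde f_p(\bZ_i)\}^2$.
\item \textbf{Select.} Let $\widehat p$ be the smallest minimiser of $S_p$, and return $\widetilde f_{\widehat p}$.
\end{enumerate}

\begin{theorem}[Adaptation to smoothness and tails]\label{thm:adapt}
Under Assumptions~\ref{ass:model} and~\ref{ass:noise}, for all large $n$,
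\[
\sup_{f\in\cC(s,b)}\E\int_K(\widetilde f_{\widehat p}-f)^2\leq(\log n)^C\,n^{-2s/(2s+m)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. For the four regression functions named in Remark~\ref{rem:examples}, the rate is $n^{-1+o(1)}$ under each innovation law listed there. Table~\ref{tab:tails} shows how the tails affect the degree.

\begin{remark}[Optimality]
The rate $n^{-2s/(2s+m)}$ is optimal in regression \citep{Stone}, and it remains so here if $\int\varphi(y)\log\{\varphi(y)/\varphi(y-a)\}\,dy\leq Ca^2$, as for Gaussian and Student densities. Indeed, fix the initial values and let two regression functions in $\cC(s,b)$ differ by a function $g$ supported in $K$. By \eqref{eq:envelope}, the Kullback--Leibler divergence between the two laws of the series is at most $C(n\int g^2+\sup g^2)$. The usual lower-bound argument \citep[Section~2.6]{Tsybakov} then applies.
\end{remark}

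\begin{table}[ht]
\centering\small
\caption{The radius in \eqref{eq:bandwidth}, and the factor by which the degree with $h\asymp n^{-1/(2s+m)}$ exceeds $n^{1/(2s+m)}$. Constant factors are omitted.}
\label{tab:tails}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Innovation density & Radius $R$ & Factor in the degree\\
\midrule
$\exp(-|y|^a)$ & $\{\log(n/p^m)\}^{1/a}$ & $(\log n)^{1/a}$\\[3pt]
$\exp\{-\frac12\log^2(1+|y|)\}$ & $\exp\{(1+o(1))\sqrt{2\log(n/p^m)}\}$
 & $\exp\{(1+o(1))\sqrt{\tfrac{4s}{2s+m}\log n}\}$\\[3pt]
$(1+y^2)^{-(\nu+1)/2}$ & $(n/p^m)^{1/\nu}$ & $n^{2s/\{(2s+m)(m+\nu)\}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}
The accuracy of a closed-loop Volterra predictor on a compact set is governed by one number, the bandwidth $R/p$. Density of polynomials under the population law plays no part, because least squares works with the empirical law, whose extreme points can be interpolated. Counting coefficients is a poor guide under heavy tails. It overstates the local variance by the factor $R^m$ and can suggest a degree at which there is no polynomial rate.

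The results have a different scope from those of \citet{DMD}, who allow infinite memory and use the global risk. We assume a known finite memory and a bounded regression function, and in return obtain matching upper and lower rates without higher moments. The logarithmic factors have not been optimised. For $m\geq2$ we have not proved the upper bound for a single fit to all overlapping lag vectors. That case, and regression functions of linear growth, would need a substitute for Theorem~\ref{thm:order}.

\appendix
\section*{Appendix}
Appendices~\ref{app:approx}--\ref{app:order} prove the three ingredients of the upper bound. Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:adapt} treats selection of the degree.

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
We use two classical inequalities. By Chebyshev's growth bound, a univariate polynomial $g$ of degree at most $k$ with $|g|\leq M$ on $[-a,a]$ satisfies
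\begin{equation}\label{eq:cheb}
|g(t)|\leq M(2|t|/a)^k\qquad\text{for real }|t|\geq a .
\end{equation}
By the inequality of \citet{BG}, if $V\subset\Rbb^m$ is a convex body, $U\subset V$ has positive measure and $q\in\cH_{m,k}$, then
\begin{equation}\label{eq:BG}
\sup_V|q|\leq(4m|V|/|U|)^k\sup_U|q| .
\end{equation}

\emph{Step 1: the number of extreme points.}
Put $k=\lfloor J/\{(2m+4)\log n\}\rfloor$ and $O=\{1\leq i\leq n:\|\bZ_i\|>R_+\}$. Then
\[
D_{m,k}\geq k^m/m!\geq c(p/\log n)^m\geq c\log^2n .
\]
If $i\in O$, one of the $m$ innovations that enter the coordinates of $\bZ_i$ directly exceeds $R_+/\sqrt m-b\geq R_+/(2\sqrt m)$ in absolute value. Thus $|O|$ is bounded by a binomial variable whose mean $\mu$, by \eqref{eq:tail}, is at most $Cp^m/\log^{m+1}n$. For large $n$ we have $\mu\leq e^{-2}D_{m,k}$, and so
\[
\Pbb(|O|\geq D_{m,k})\leq(e\mu/D_{m,k})^{D_{m,k}}\leq e^{-D_{m,k}} .
\]
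Let $V$ be the ball of radius $n^2$ about the origin. For large $n$ it contains the ball of radius $R_+$. Since the innovations have finite variance, it also contains $\bZ_1,\ldots,\bZ_n$, except with probability at most $Cn^{-3}$.

\emph{Step 2: Lagrange polynomials.}
For each $i\leq n$, choose $q_i\in\cH_{m,k}$ with $\sup_V|q_i|=1$ as a measurable function of $(\bZ_l)_{l\neq i}$. If $|O\setminus\{i\}|<D_{m,k}$, require it to vanish at $\bZ_l$ for all $l\in O\setminus\{i\}$, which is possible by counting dimensions. Otherwise take $q_i=1$. By \eqref{eq:BG}, the set
\[
U_i=\{\bx\in V:|q_i(\bx)|\leq n^{-(2m+4)k}\}
\]
has volume at most $4m|V|n^{-2m-4}\leq Cn^{-4}$. By \eqref{eq:envelope}, the conditional density of $\bZ_i$ given the other states is
\[
\frac{P(\bZ_{i-1},\bz)P(\bz,\bZ_{i+1})}{\int P(\bZ_{i-1},\bx)P(\bx,\bZ_{i+1})\,d\bx}
\leq\varphi(0)^m\,\frac{\pi_+(\bZ_{i+1})}{\pi_-(\bZ_{i+1})}.
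\]
The right-hand side has expectation at most $\varphi(0)^m\int\pi_+^2/\pi_-$, which is finite by \eqref{eq:chi}. Hence $\Pbb(\bZ_i\in U_i)\leq Cn^{-4}$.

Let $\cE_1$ be the event that $|O|<D_{m,k}$ and $\bZ_i\in V\setminus U_i$ for all $i\leq n$. Its probability is at least $1-n^{-2}$ for large $n$. On $\cE_1$, the polynomials $\ell_i=q_i/q_i(\bZ_i)$ satisfy
\[
\ell_i(\bZ_l)=\Ind_{\{i=l\}}\quad(i,l\in O),\qquad
\sup_V|\ell_i|\leq n^{(2m+4)k}\leq e^J .
\]

\emph{Step 3: correction at the extreme points.}
Given $g$ and $v_0$, define
\[
v(\bx)=v_0(\bx)+\sum_{i:\,\|\bZ_i\|>4R_+}\{g(\bZ_i)-v_0(\bZ_i)\}
\Bigl(\frac{\|\bx\|}{\|\bZ_i\|}\Bigr)^{2J}\ell_i(\bx).
\]
This polynomial has degree at most $2J+k\leq p$. It equals $g$ at the sample points of norm greater than $4R_+$, and it equals $v_0$ at those of norm in $(R_+,4R_+]$.

It remains to consider $\|\bx\|\leq R_+$. We have $|v_0|\leq2$ on the ball of radius $4R_+$. Applying \eqref{eq:cheb} on lines through the origin gives $|g(\bZ_i)-v_0(\bZ_i)|\leq3\{\|\bZ_i\|/(2R_+)\}^J$ for each index in the sum. Each summand is therefore at most $3\{R_+/(2\|\bZ_i\|)\}^Je^J\leq3(e/8)^J$ in absolute value. Since $J\geq c\log^3n$, we conclude that $|v(\bx)-v_0(\bx)|\leq3n(e/8)^J\leq2^{-J}$ for large $n$. \qed

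\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

\subsection{Auxiliary sampling inequalities}
The first lemma uses a weight to keep the maximum of a polynomial away from the boundary, a familiar device in weighted approximation \citep{ST}.

\begin{lemma}\label{lem:sampling}
Let $q$ have degree at most $p$ in each variable. Let $U\subset\Rbb^m$ be a finite set such that every point of $[-1,1]^m$ is within $1/(24mp)$ of $U$ in the maximum norm. Then $|q(\boldsymbol0)|\leq2\max_U|q|$.
\end{lemma}

\begin{proof}
Assume $q\neq0$. Put $F(\bx)=q(\bx)\prod_j(1-x_j^2)^p$, and let $|F|$ attain its maximum $M$ over $[-1,1]^m$ at $\bx^*$. On the line through $\bx^*$ in direction $j$, write $F=g(t)(1-t^2)^p$, where $g$ has degree at most $p$. Then $|g|\leq(4/3)^pM$ on $[-\frac12,\frac12]$, so \eqref{eq:cheb} gives $|g|\leq(16/3)^pM$ on $[-1,1]$. It follows that $1-(x_j^*)^2\geq3/16$ for every $j$.

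Choose $\bz\in U$ within $1/(24mp)$ of $\bx^*$. On the segment joining these points, $1-x_j^2\geq1/16$ for all $j$. Since $F$ has degree at most $3p$ in each variable, Bernstein's inequality gives $|\partial_jF|\leq3pM(1-x_j^2)^{-1/2}\leq12pM$ on the segment. Hence $|q(\bz)|\geq|F(\bz)|\geq M/2\geq|q(\boldsymbol0)|/2$.
\end{proof}

The second lemma is a standard inequality of Marcinkiewicz--Zygmund type. Let $\mathcal T_\kappa$ be the space of real trigonometric polynomials with period $4L$ and degree at most $\kappa$ in each variable.

\begin{lemma}\label{lem:MZ}
There is an integer $A=A(m)$ such that, if $2K$ is divided into $(A\kappa)^m$ equal cubes $Q$, every $g\in\mathcal T_\kappa$ satisfies
\[
\frac14\int_{2K}g^2\leq\sum_Q|Q|\inf_Qg^2\leq\sum_Q|Q|\sup_Qg^2\leq\frac94\int_{2K}g^2 .
\]
\end{lemma}

\begin{proof}
The cubes have side $a=4L/(A\kappa)$. On a cube $Q$, let $M_j$ denote averaging over the $j$th coordinate. Then $(I-M_j)g$ is the integral of $\partial_jg$ in that coordinate against a kernel bounded by one. Expanding $I=\prod_j\{M_j+(I-M_j)\}$ shows that $g$ differs from its mean over $Q$ by at most
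\[
\omega_Q=\sum_{\varnothing\neq B\subset\{1,\ldots,m\}}\frac{a^{|B|}}{|Q|}\int_Q|\partial_Bg|,
\qquad\partial_B=\prod_{j\in B}\partial_j .
\]
Let $\omega$ be the step function equal to $\omega_Q$ on $Q$. By Parseval's identity, each derivative multiplies the $L^2(2K)$ norm by at most $\pi\kappa/(2L)$. So the norm of $\omega$ is at most $(1+2\pi/A)^m-1$ times that of $g$. Choose $A$ to make this factor at most $1/4$. On $Q$, both $\inf_Q|g|$ and $\sup_Q|g|$ are within $2\omega_Q$ of $|g|$, and the triangle inequality completes the proof.
\end{proof}

We also need cutoffs of Ehrenpreis type \citep[Section~1.3]{Hormander}. Put $r=\lceil\log^2n\rceil$. Let $\chi_0$ be the convolution of $\Ind_{[-3/4,3/4]}$ with $r+1$ copies of the uniform density on $[-1/(4r+4),1/(4r+4)]$. This function takes values in $[0,1]$, equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. It has $r$ continuous derivatives, and placing each derivative on a different factor gives
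\begin{equation}\label{eq:cutoff}
|\chi_0^{(l)}|\leq(8r)^l,\qquad 0\leq l\leq r .
\end{equation}
For $a>0$ put $\chi_a(\bx)=\prod_j\chi_0(x_j/a)$.

\subsection{Proof of the proposition}
\emph{Step 1: the event.}
Define $R_-$, $\kappa_0$ and $\kappa$ by
\[
\Fb(3R_-)=\frac{p^m\log^{3/2}n}{n},\qquad
\kappa_0=\frac p{R_-}+r,\qquad
\kappa=\lceil e^3(L+8)\kappa_0\rceil .
\]
By admissibility, $R_-\to\infty$ uniformly in $p$, and $\kappa^m\leq Cn/\log^2n$. By \eqref{eq:tail}, $1\leq R/(3R_-)\leq2\log^{3/2}n$. This proves \eqref{eq:kappa}.

For $j=1,\ldots,m$ let
\[
B_j=\{\bx:|x_j|\leq R_-,\ |x_l|\leq2L\text{ for }l\neq j\},
\]
and divide each side of $2B_j$ into $96mp$ equal parts. By \eqref{eq:envelope} and \eqref{eq:tail}, the conditional probability given the past that $\bZ_i$ falls in a specified one of the resulting boxes is at least
\[
cR_-\varphi(3R_-)/p^m\geq c\Fb(3R_-)/p^m=c\,n^{-1}\log^{3/2}n .
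\]
For a cube $Q$ of Lemma~\ref{lem:MZ}, the corresponding probability lies between $c_1|Q|$ and $C_1|Q|$, and $n|Q|\geq c\log^2n$.

Let $\cE_2$ be the event that each box contains a sample point and that each cube contains between $c_1n|Q|/2$ and $2C_1n|Q|$ sample points. It is determined by $\cS$. There are at most $Cn$ boxes and cubes. Chernoff's bounds, which remain valid under bounds on conditional probabilities, give $\Pbb(\cE_2^c)\leq Cn\exp(-c\log^{3/2}n)\leq n^{-2}$. We now work on $\cE_2$, where Lemma~\ref{lem:MZ} yields
\begin{equation}\label{eq:MZ}
\|g\Ind_{2K}\|_n^2\asymp\int_{2K}g^2\qquad\text{for all }g\in\mathcal T_\kappa .
\end{equation}

\emph{Step 2: derivatives.}
Let $q\in\cH_{m,p}$ and $M=2\sqrt n\,\|q\|_n$, so that $|q(\bZ_i)|\leq M/2$ for all $i$. For $\bx\in B_j$, the box $\bx+B_j$ lies in $2B_j$. Rescale it to $[-1,1]^m$. The small boxes then have side $1/(24mp)$, and Lemma~\ref{lem:sampling} gives $|q(\bx)|\leq M$.

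Fix $\bx\in2K$, and let $g(t)$ be the value of $q$ when $x_j$ is replaced by $t$. We have just shown that $|g|\leq M$ on $[-R_-,R_-]$. Bernstein's growth inequality gives $|g(R_-\cos\zeta)|\leq Me^{p|\operatorname{Im}\zeta|}$ for complex $\zeta$. The derivative of $\arccos$ is bounded by $2$ on the disc of radius $\frac12$, so
\[
|g(z)|\leq M\exp(2p|\operatorname{Im}z|/R_-)\qquad\text{for complex }|z|\leq R_-/2 .
\]
Apply Cauchy's estimate on the circle of radius $r/\kappa_0\leq1$ about $x_j$. Since $l!\leq r^l$, we obtain $|\partial_j^lq(\bx)|\leq e^{2r}M\kappa_0^l$ for $l\leq r$. With \eqref{eq:cutoff} and Leibniz's rule this gives
\[
|\partial_j^r(\chi_aq)|\leq M\{e^2(1+8/L)\kappa_0\}^r,\qquad a\in\{L,2L\},\quad j=1,\ldots,m .
\]

\emph{Step 3: Fourier truncation.}
Extend $\chi_aq$ periodically from $2K$. Integrate by parts $r$ times in the direction of the largest coordinate of $\boldsymbol\xi\in\mathbb Z^m\setminus\{\boldsymbol0\}$. By the choice of $\kappa$, the Fourier coefficient with index $\boldsymbol\xi$ is at most $Me^{-r}(\kappa/\max_j|\xi_j|)^r$ in modulus. The sum of these bounds over $\max_j|\xi_j|>\kappa$ is at most $CMe^{-r}\kappa^m$. For large $n$ there is therefore $g_a\in\mathcal T_\kappa$ with
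\begin{equation}\label{eq:band}
\sup_{2K}|\chi_aq-g_a|\leq e^{-r/2}\|q\|_n,\qquad a\in\{L,2L\}.
\end{equation}
Take $a=2L$. Then \eqref{eq:MZ} gives $\int_{2K}g_{2L}^2\leq C\|q\|_n^2$. The Cauchy--Schwarz inequality for the Fourier coefficients gives $\sup g_{2L}^2\leq C\kappa^m\|q\|_n^2$. Since $\chi_{2L}=1$ on $K$, both inequalities in \eqref{eq:local} follow. \qed

\medskip
The cutoff $\chi_L$ equals one on $\frac12K$ and vanishes outside $K$. Taking $a=L$ in \eqref{eq:band} and using the other direction of \eqref{eq:MZ}, we also obtain on $\cE_2$
\begin{equation}\label{eq:reverse}
\|q\Ind_{\frac12K}\|_n^2\leq C\int_Kq^2+Ce^{-r}\|q\|_n^2,\qquad q\in\cH_{m,p}.
\end{equation}

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
\emph{Step 1: splitting.}
Put $g=e\rho$, so that $\int g(\bx,\bz)\pi(d\bz)=0$ and $|g(\bx,\bz)|\leq G(\bz)$. Given the chain, draw independent Bernoulli variables $\xi_1,\ldots,\xi_n$ with success probabilities $c_0/\rho(\bZ_i,\bZ_{i+1})$. Define
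\[
H=\sum_{i=1}^n\xi_i\,u(\bZ_i,\cS)\,g(\bZ_i,\bZ_{i+1}).
\]
The conditional expectation of $H$ given the chain is $c_0$ times the sum in the theorem. By Jensen's inequality, it suffices to prove $\E H^2\leq36\gamma^2$.

The joint law can equivalently be generated in the opposite order. First draw the $\xi_i$ independently with success probability $c_0$. If $\xi_i=1$, draw $\bZ_{i+1}$ from $\pi$. If $\xi_i=0$, draw it from the residual kernel $\{\rho(\bZ_i,\bz)-c_0\}\pi(d\bz)/(1-c_0)$.

\emph{Step 2: exchangeable segments.}
Let $N=\sum_i\xi_i$. Cut the path $\bZ_1,\ldots,\bZ_{n+1}$ after every index $i$ with $\xi_i=1$, and call the segments $\Omega_0,\ldots,\Omega_N$. From now on we condition on $N$, and assume $N\geq1$ since otherwise $H=0$.

The vector of segment lengths is uniform on the compositions of $n+1$ into $N+1$ positive parts. Given the lengths, the segments are independent. Each of $\Omega_1,\ldots,\Omega_N$ starts from $\pi$ and then follows the residual kernel. The joint law is thus invariant under permutations of $\Omega_1,\ldots,\Omega_{N-1}$. These permutations leave $\cS$ unchanged, because the only state missing from $\cS$ is the last state of $\Omega_N$.

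Let $\boldsymbol A_k$ and $\boldsymbol B_k$ be the first and last states of $\Omega_k$, and put $u_k=u(\boldsymbol B_k,\cS)$. Then
\[
H=\sum_{k=0}^{N-1}u_k\,g(\boldsymbol B_k,\boldsymbol A_{k+1}),\qquad\sum_{k=0}^{N-1}u_k^2\leq1 .
\]
The terms with $k=0$ and $k=N-1$ each have $L^2$ norm at most $\gamma$.

\emph{Step 3: random matching.}
Let $I$ consist of the odd, or of the even, elements of $\{1,\ldots,N-2\}$, and suppose that it is nonempty. Let $H_I$ be the corresponding part of $H$. The set $I'=I+1$ is disjoint from $I$ and contained in $\{2,\ldots,N-1\}$. Permuting the segments indexed by $I'$ shows that $H_I$ has the same law as
\[
\sum_{k\in I}a_{k,\tau(k)},\qquad a_{k,l}=u_k\,g(\boldsymbol B_k,\boldsymbol A_l),
\]
where $\tau:I\to I'$ is an independent uniformly distributed bijection.

Condition on the segments. The mean of this sum is $\sum_{k\in I}u_k\overline g_k$, where $\overline g_k=|I|^{-1}\sum_{l\in I'}g(\boldsymbol B_k,\boldsymbol A_l)$. Its variance is zero if $|I|=1$. Otherwise it equals $(|I|-1)^{-1}$ times the sum of squares of the doubly centred array $(a_{k,l})$ \citep[Theorem~2]{Hoeffding}, and so is at most $2|I|^{-1}\sum_{k,l}a_{k,l}^2$. Using $\sum u_k^2\leq1$ in both terms, we obtain
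\[
\E H_I^2\leq\sum_{k\in I}\E\,\overline g_k^{\,2}+\frac2{|I|}\sum_{l\in I'}\E\,G(\boldsymbol A_l)^2 .
\]
The states $\boldsymbol A_l$, $l\in I'$, are independent with law $\pi$, and are independent of $\boldsymbol B_k$ for $k\in I$. Hence $\E\,\overline g_k^{\,2}\leq\gamma^2/|I|$, and $\E H_I^2\leq3\gamma^2$. By Minkowski's inequality, the $L^2$ norm of $H$ is at most $(2+2\sqrt3)\gamma\leq6\gamma$, whatever the value of $N$. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}
Write $\widehat f=\widehat f_{n,p}$, and keep $r$, $\kappa$ and $\chi_a$ from Appendix~\ref{app:local}. The event $\cE_3=\{\|\bW\|_n\leq n\}$ has probability at least $1-Cn^{-2}$. On it, both $\|\widehat f\|_n$ and $\|\bW-\widehat f\|_n$ are at most $n$. Note that $e^{-r/2}$ decays faster than every power of $n$.

\subsection{The bias term}
Put $\omega=\pi(\kappa+1)/(2L)$ and $f(\bx)=a\omega^{-s}\cos(\omega x_1)$. For a small constant $a>0$ and large $n$, this function belongs to $\cC(s,b)$. The function $\cos(\omega x_1)$ is orthogonal to $\mathcal T_\kappa$ on $2K$. On $\cE_2\cap\cE_3$, \eqref{eq:band} therefore gives
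\[
\Bigl|\int\chi_L\widehat f\cos(\omega x_1)\,d\bx\Bigr|\leq Cne^{-r/2},
\qquad\text{whereas}\qquad
\int\chi_Lf\cos(\omega x_1)\,d\bx\geq c\kappa^{-s}.
\]
Since $\kappa\leq n$, the Cauchy--Schwarz inequality yields $\int_K(\widehat f-f)^2\geq c\kappa^{-2s}$ on this event. By \eqref{eq:kappa},
\begin{equation}\label{eq:biaslower}
\cR_{n,p}(f)\geq(\log n)^{-C}\min(1,h)^{2s}.
\end{equation}

\subsection{The variance term}
Put $w=h\log^{m+4}n$. If $w>L/2$, then $1/(nh^m)\leq\min(1,h)^{2s}$ for large $n$, and \eqref{eq:biaslower} suffices. Assume that $w\leq L/2$, so that $p\geq c\log^{m+4}n$. Admissibility gives $nw^m\to\infty$ uniformly in $p$. Take $f=0$. Let $\phi_1,\ldots,\phi_N$ be translates of $\chi_w$ supported in non-overlapping cubes inside $\frac12K$, with $N\asymp w^{-m}$.

\emph{Step 1: the model reproduces these functions.}
Jackson's theorem with explicit constants \citep[Chapter~4, Section~6]{Cheney} states that a function $g\in C^r[-1,1]$ is within
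\[
\frac{(\pi/2)^r\sup|g^{(r)}|}{(k+1)k\cdots(k-r+2)}
\]
of a polynomial of degree at most $k$, for $k\geq r$. Apply it to each factor of $\phi_j$ on $[-4R_+,4R_+]$, with $k=\lfloor J/m\rfloor\geq2r$. By \eqref{eq:cutoff}, the error is at most $\{CR_+r/(pw)\}^r\leq(C/\log n)^r\leq e^{-r}$. Multiply the $m$ approximations and apply Proposition~\ref{prop:approx}. On $\cE_1$ we obtain $v_j\in\cH_{m,p}$ with $\|\phi_j-v_j\|_n\leq Ce^{-r}$. The residual $\bW-\widehat f$ is orthogonal to $v_j$, so on $\cE_1\cap\cE_3$
\begin{equation}\label{eq:normal}
|\langle\widehat f,\phi_j\rangle_n-\langle\bW,\phi_j\rangle_n|\leq Cne^{-r},\qquad j=1,\ldots,N .
\end{equation}

\emph{Step 2: many noise coefficients are large.}
Since $f=0$, the vectors $\bZ_1,\bZ_2,\ldots$ are independent and identically distributed, and $W_i$ is independent of $\bZ_1,\ldots,\bZ_i$. Put $V_j=\E\phi_j(\bZ_1)^2\asymp w^m$. The variables $W_i\phi_j(\bZ_i)/(\sigma\sqrt{nV_j})$ are martingale differences. Their total conditional variance has mean one and variance at most $1/(nV_j)\to0$. For each $a>0$, their Lindeberg sum is at most
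\[
\sigma^{-2}\E\bigl[E_1^2\,\Ind_{\{|E_1|>a\sigma\sqrt{nV_j}\}}\bigr]\to0 .
\]
By the martingale central limit theorem \citep[Corollary~3.1]{HH}, their sum is asymptotically standard normal along any sequence of choices of $p$ and $j$. For large $n$, each inequality
\begin{equation}\label{eq:large}
|\langle\bW,\phi_j\rangle_n|\geq\tfrac12\sigma\sqrt{V_j/n}
\end{equation}
therefore has probability at least $0.6$. The fraction of indices $j$ satisfying \eqref{eq:large} has mean at least $0.6$, so it is at least $0.2$ with probability at least $1/2$.

\emph{Step 3: conclusion.}
Intersect this last event with $\cE_1\cap\cE_2\cap\cE_3$. The intersection has probability at least $1/3$. Since $w\geq1/\kappa$, the cube counts in $\cE_2$ give $\|\phi_j\|_n^2\leq Cw^m$. The $\phi_j$ are orthogonal for $\langle\cdot,\cdot\rangle_n$. Bessel's inequality, \eqref{eq:normal} and \eqref{eq:large} now give
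\[
\|\widehat f\,\Ind_{\frac12K}\|_n^2\geq cw^{-m}\sum_{j=1}^N\langle\widehat f,\phi_j\rangle_n^2\geq\frac{c}{nw^m}.
\]
By \eqref{eq:reverse}, the same bound holds for $\int_K\widehat f^{\,2}$ with a smaller constant. Thus $\cR_{n,p}(0)\geq(\log n)^{-C}/(nh^m)$. Together with \eqref{eq:biaslower}, this proves the lower bound. \qed

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}
\emph{Step 1: the grid contains a suitable degree.}
The bandwidth decreases in $p$, and $h_{n,1}\geq1$ for large $n$. At the largest element of $\mathcal G_n$ we have $\Fb(R)\geq2^{-m}/\log^2n$. Chebyshev's inequality then gives $R\leq C\log n$, so that $h\leq n^{-1/m}(\log n)^C$. By \eqref{eq:tail}, $R_{n,p}/R_{n,2p}\leq2^{m+1}$, so consecutive bandwidths on the grid have bounded ratio. Some $p^\circ\in\mathcal G_n$ therefore has $h_{n,p^\circ}\asymp n^{-1/(2s+m)}$.

Put $d_p=(\widetilde f_p-f)\Ind_K$ and $\delta_p^2=\int d_p^2$. When $\log n\geq b$, truncation does not increase the error, and $|d_p|\leq2\log n$. Theorem~\ref{thm:main} gives
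\begin{equation}\label{eq:oracle}
\E\delta_{p^\circ}^2\leq C\cR_{n,p^\circ}(f)\log^2n\leq(\log n)^Cn^{-2s/(2s+m)} .
\end{equation}

\emph{Step 2: comparison of the scores.}
Condition on $\bZ_0,\ldots,\bZ_{n+1}$, which fixes all the functions $d_p$. Up to a term that does not depend on $p$, the score $S_p$ equals $A_p+N_p$, where
\begin{align*}
A_p&=\frac1n\sum_{i=n+2}^{2n+1}\E\{d_p(\bZ_i)^2\mid\bZ_{i-1}\},\\
N_p&=\frac1n\sum_{i=n+2}^{2n+1}\bigl[d_p(\bZ_i)^2-\E\{d_p(\bZ_i)^2\mid\bZ_{i-1}\}\bigr]
-\frac2n\sum_{i=n+2}^{2n+1}d_p(\bZ_i)\varepsilon_i .
\end{align*}
By \eqref{eq:envelope}, $A_p\asymp\delta_p^2$. Each of the two sums in $N_p$ consists of martingale differences, so the conditional second moment of $N_p$ is at most $C\delta_p^2n^{-1}\log^2n$.

Let $U=\max_p|N_p|/\delta_p$, with $0/0=0$. Since $|\mathcal G_n|\leq C\log n$, we have $\E U^2\leq Cn^{-1}\log^3n$. The inequality $S_{\widehat p}\leq S_{p^\circ}$ gives
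\[
c\delta_{\widehat p}^2-U\delta_{\widehat p}\leq C\delta_{p^\circ}^2+U\delta_{p^\circ},
\]
and hence $\delta_{\widehat p}^2\leq C(\delta_{p^\circ}^2+U^2)$. Taking expectations and using \eqref{eq:oracle} completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Baik et~al.(2007)]{BKMM}
Baik, J., Kriecherbauer, T., McLaughlin, K.~T.-R. and Miller, P.~D. (2007). \emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}. Princeton University Press.

\bibitem[Balle et~al.(2019)]{BBGN}
Balle, B., Bell, J., Gasc\'on, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. In \emph{Advances in Cryptology -- CRYPTO 2019}, 638--667.

\bibitem[Baraud et~al.(2001)]{BCV}
Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or $\beta$-mixing regression via model selection. \emph{Ann. Statist.} 29, 839--875.

\bibitem[Beckermann and Kuijlaars(2001)]{BK}
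Beckermann, B. and Kuijlaars, A.~B.~J. (2001). Superlinear convergence of conjugate gradients. \emph{SIAM J. Numer. Anal.} 39, 300--329.

\bibitem[Belloni et~al.(2015)]{BCCK}
Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186, 345--366.

\bibitem[Boyd and Chua(1985)]{BC}
Boyd, S. and Chua, L.~O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.} 32, 1150--1161.

\bibitem[Brudnyi and Ganzburg(1973)]{BG}
Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.

\bibitem[Chen and Christensen(2015)]{CC}
Chen, X. and Christensen, T.~M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} 188, 447--465.

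\bibitem[Cheney(1966)]{Cheney}
Cheney, E.~W. (1966). \emph{Introduction to Approximation Theory}. McGraw-Hill.

\bibitem[Cohen et~al.(2013)]{CDL}
Cohen, A., Davenport, M.~A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 819--834.

\bibitem[Das et~al.(2023)]{DMD}
Das, N., Movahedifar, M. and Dickhaus, T. (2023). On the closed-loop Volterra method for analyzing and forecasting time series. arXiv:2306.07007, revised version.

\bibitem[Grama and Neumann(2006)]{GN}
Grama, I.~G. and Neumann, M.~H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.} 34, 1701--1732.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hall and Heyde(1980)]{HH}
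Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Han and Wellner(2019)]{HW}
Han, Q. and Wellner, J.~A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.

\bibitem[Hoeffding(1951)]{Hoeffding}
Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.

\bibitem[Hoffmann(1999)]{Hoffmann}
Hoffmann, M. (1999). On nonparametric estimation in nonlinear AR(1)-models. \emph{Statist. Probab. Lett.} 44, 29--45.

\bibitem[H\"ormander(1990)]{Hormander}
H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd edition. Springer.

\bibitem[Masani and Wiener(1959)]{MW}
Masani, P. and Wiener, N. (1959). Non-linear prediction. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 190--212. Almqvist \& Wiksell.

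\bibitem[Mollenhauer et~al.(2025)]{MMMG}
Mollenhauer, M., M\"ucke, N., Meunier, D. and Gretton, A. (2025). Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.

\bibitem[Newey(1997)]{Newey}
Newey, W.~K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{J. Econometrics} 79, 147--168.

\bibitem[Nummelin(1978)]{Nummelin}
Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.

\bibitem[Rakhmanov(1996)]{Rakhmanov}
Rakhmanov, E.~A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.} 187, 1213--1228.

\bibitem[Saff and Totik(1997)]{ST}
Saff, E.~B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

\bibitem[Stone(1982)]{Stone}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

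\bibitem[Timan(1963)]{Timan}
Timan, A.~F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}
\end{document}
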